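# Eliciting Properties with Nearly Convex Level Sets: A Dimension-Free Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lambert, Pennock and Shoham proved that, with finitely many outcomes, a continuous real-valued property that is nowhere locally constant is elicitable exactly when its level sets are convex. We show that this characterization is stable, with an error that does not depend on the number of outcomes. Fix a reference distribution on any outcome space, and a property that is defined and continuous in total variation on all densities bounded above and away from zero. Suppose that mixing two distributions of equal value changes that value by at most $\delta>0$. Then a single score function gives each such density $P$ a unique optimal report, which is continuous in $P$ and lies within $C\delta(1+\log(\sup P/\inf P))$ of the truth. The constant $C$ is absolute, and the order of growth is optimal. For $n$ outcomes and a compact or relatively open convex domain, we also show that the optimal worst-case uniform error is $(\log_2 n+O(1))\delta$.

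**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation, scoring rule, convex level sets, stability, expander graph

## 1. INTRODUCTION

A property of a probability distribution is *elicitable* if a forecaster can be paid, as a function of her report and of the outcome, so that reporting its true value is her only best strategy. Elicitability imposes an exact identity: two distributions with the same value must share that value with all their mixtures [13]. An arbitrarily small perturbation of the property can destroy this identity. An experimenter who can accept a small error therefore needs to know whether a property that almost satisfies the identity can almost be elicited.

The exact theory is well developed. Lambert, Pennock and Shoham [11, Theorem 1] showed that convex level sets suffice for elicitability when the outcome space is finite, the domain is convex, and the property is continuous and nowhere locally constant. Steinwart, Pasin, Williamson and Zhang [14] extended the theorem to bounded densities on general outcome spaces; see also Lambert [10]. These results do not say how well a property can be elicited once convexity fails.

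The closest published stability results concern other classes of functions. Hyers and Ulam [8] treat approximately convex functions, for which the best constant is logarithmic in the dimension [3, 4]. Brudnyi and Kalton [1] treat approximately affine functions. There the constant is logarithmic on simplices, but bounded on cubes by a theorem of Kalton and Roberts [9]. Such results do not apply directly here, because a property with convex level sets can be far from affine, convex or concave. Förg-Rob, Nikodem and Páles [5] prove the stability of monotonicity on an interval, which is the one-dimensional version of our question. Chambers and Echenique [2] treat approximate convexity of upper contour sets alone, with an error linear in the dimension.

We say that a property $\Gamma$ has *$\delta$-convex level sets* if mixing two distributions of equal value changes the value by at most $\delta$. Our main result, Theorem 4, concerns continuous properties of this kind defined on all densities that are bounded above and away from zero. It provides a continuous elicitable property $\tilde\Gamma$ such that
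$$|\tilde\Gamma(P)-\Gamma(P)|\le C\delta\Big(1+\log\frac{\sup P}{\inf P}\Big)$$
for every such density $P$. The constant $C$ depends neither on the outcome space nor on the modulus of continuity of $\Gamma$. This holds even on infinite outcome spaces, where a uniform error bound is impossible.

In Section 3 we show how to turn a bound on mixtures of many distributions into a score function. With $n$ outcomes and a compact or relatively open domain, this already gives the uniform error $(\lceil\log_2 n\rceil+8)\delta$. In Section 4 we bound mixtures of arbitrarily many distributions without reference to $n$, and deduce the main theorem. In Section 5 we show that the main bound is optimal up to a constant factor, and that the coefficient for $n$ outcomes is optimal up to an additive constant.

## 2. MODEL

### 2.1 Setting and notations

Let $\mu$ be a reference probability on a measurable space $\Omega$ of outcomes. We identify a distribution $P$ with its density in $L^1(\mu)$, and write $E_P[v]=\int vP\,d\mu$. When $\Omega$ is finite, $\mu$ gives positive mass to every outcome. A *mixture* is a finite convex combination, and $\log$ is the base 2 logarithm.

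We denote by $\mathcal P$ the set of densities that are bounded above and away from zero. For $P\in\mathcal P$ we put
$$h(P)=\log\frac{\operatorname{ess\,sup}P}{\operatorname{ess\,inf}P}.$$
This is Hilbert's projective distance from $P$ to $\mu$. The values of $P$ lie in $[2^{-h(P)},2^{h(P)}]$.

A *domain* is a convex set $\mathcal D$ of densities. We call it *open* if $\mathcal D=\mathcal P$, or if $\Omega$ is finite and $\mathcal D$ is open in its affine hull. Every segment of an open domain can be prolonged within the domain. A *ball* of $\mathcal D$ is the intersection of $\mathcal D$ with an open $L^1$ ball centered in $\mathcal D$.

### 2.2 Distribution properties

*Definition 1.* A *property* is a function $\Gamma:\mathcal D\to\mathbb R$ that is continuous for the $L^1$ norm. It has *$\delta$-convex level sets* if
$$\Gamma(P)=\Gamma(Q)\quad\Longrightarrow\quad|\Gamma(\lambda P+(1-\lambda)Q)-\Gamma(P)|\le\delta$$
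for all $P,Q\in\mathcal D$ and $\lambda\in[0,1]$.

Properties may be locally constant. Continuity is also required of approximating properties. Without it the problem would be empty for finite $\Omega$, since the whole distribution could be encoded in the trailing digits of the report; compare [7].

### 2.3 Score functions

*Definition 2.* A *score function* assigns a bounded random variable $s(r)$ to every report $r\in\mathbb R$. It *elicits* $\Gamma$ if, for every $P\in\mathcal D$, the only maximizer of $r\mapsto E_P[s(r)]$ is $\Gamma(P)$. It is of *first order* if this function is moreover continuously differentiable, with positive derivative for $r<\Gamma(P)$ and negative derivative for $r>\Gamma(P)$.

First-order scores reward accuracy in the sense of [11], and all the scores we construct are of first order. Our lower bounds use only that an elicitable property has convex level sets, so they also apply to unbounded scores.

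## 3. APPROXIMATE ELICITABILITY

This section first records the elementary consequences of $\delta$-convexity, and then constructs a score from a bound on mixtures.

### 3.1 Mixtures and scores

The first lemma uses the halving argument familiar from approximately convex functions [3].

**LEMMA 1.** *Let $\Gamma$ have $\delta$-convex level sets, and let $\bar P$ be a mixture of $P_1,\dots,P_m$. Then*
$$\min_i\Gamma(P_i)-\lceil\log m\rceil\delta\le\Gamma(\bar P)\le\max_i\Gamma(P_i)+\lceil\log m\rceil\delta .$$

PROOF. Let $m=2$, and suppose that $\Gamma(P_1)\le\Gamma(P_2)<\Gamma(\bar P)$. Some $P'$ between $P_1$ and $\bar P$ has $\Gamma(P')=\Gamma(P_2)$. As $\bar P$ lies between $P'$ and $P_2$, we get $\Gamma(\bar P)\le\Gamma(P_2)+\delta$. The lower bound is symmetric. For larger $m$, split the family into halves and use induction. $\square$

**LEMMA 2.** *Suppose that a mixture of $P_1,\dots,P_m$ equals a mixture of $Q_1,\dots,Q_l$. If a property $\tilde\Gamma$ has convex level sets, then at one of these $m+l$ distributions*
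$$|\tilde\Gamma-\Gamma|\ge\tfrac12\big(\min_i\Gamma(P_i)-\max_j\Gamma(Q_j)\big).$$

PROOF. Lemma 1 with $\delta=0$, applied to the common mixture, gives $\min_i\tilde\Gamma(P_i)\le\max_j\tilde\Gamma(Q_j)$. $\square$

In particular, a property that is uniformly within $\varepsilon$ of an elicitable one has $2\varepsilon$-convex level sets. For the converse direction we need a separation lemma. The use of continuity to obtain a bounded separating function is in the spirit of [14].

**LEMMA 3.** *Let $X,Y$ be disjoint convex subsets of an open domain, each containing a ball. There is a bounded random variable $v$ with $E_P[v]\le0$ on $X$ and $E_P[v]\ge0$ on $Y$. The inequalities are strict on every ball contained in $X$ or $Y$.*

PROOF. Every point of a ball is an algebraic interior point of that ball, relative to the affine hull of $\mathcal D$. The algebraic separation theorem thus gives a nonconstant affine function $\ell$ that is nonpositive on $X$ and nonnegative on $Y$. Being nonconstant, it cannot vanish at an algebraic interior point of either set. Densities integrate to one, so $\ell$ extends linearly to the span of $\mathcal D$. This finishes the proof for finite $\Omega$.

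Let $\mathcal D=\mathcal P$, whose span is $L^\infty(\mu)$, and let $P_0$ be the center of a ball in $Y$. For some $t>0$ we have $(1-t)P_0+tP\in Y$ for all $P\in\mathcal P$. Hence $\ell$ is bounded below on $\mathcal P$. Using $X$ in the same way, we get $|\ell|\le c$ on $\mathcal P$ for some $c$. Writing $x=(x^++\varepsilon)-(x^-+\varepsilon)$ and letting $\varepsilon\downarrow0$ gives $|\ell(x)|\le c\|x\|_1$ for all $x\in L^\infty(\mu)$. So $\ell$ is integration against a bounded function. $\square$

**THEOREM 1.** *Let $\Gamma$ be a property on an open domain with $\delta$-convex level sets, where $\delta>0$. Suppose that $w:\mathcal D\to[0,\infty)$ satisfies*
$$\min_i\big(\Gamma(P_i)-w(P_i)\big)\le\Gamma(\bar P)\le\max_i\big(\Gamma(P_i)+w(P_i)\big)\tag{1}$$
*whenever $\bar P$ is a mixture of the $P_i$. Then a first-order score elicits a property $\tilde\Gamma$ with $|\tilde\Gamma(P)-\Gamma(P)|\le w(P)+7\delta$ for all $P\in\mathcal D$.*

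As in [11], the score is an integral of separating functions. The new difficulty is that hyperplanes chosen separately for different reports may cross, so we must choose them jointly.

PROOF. Rescale so that $\delta=1$. We construct bounded random variables $v_k$, $k\in\mathbb Z$, such that for all $P\in\mathcal D$,
$$\begin{aligned}\Gamma(P)+w(P)<5k-2&\ \Longrightarrow\ E_P[v_k]\le0,\\ \Gamma(P)-w(P)>5k+2&\ \Longrightarrow\ E_P[v_k]\ge0,\end{aligned}\tag{2}$$
$$E_P[v_k]\le0\ \Longrightarrow\ E_P[v_{k+1}]<0.\tag{3}$$

If $\inf\Gamma\ge5k-2$, take $v_k=1$. Otherwise, if $\sup\Gamma\le5k+2$, take $v_k=-1$. The remaining integers form an interval $I$, possibly empty. It suffices to arrange (2) for $k\in I$, and (3) for $k,k+1\in I$.

*The sets to be separated.* Whenever $k$ or $k+1$ belongs to $I$, continuity provides a ball $U_k$ on which $5k+2<\Gamma<5k+3$. For $k\in I$, put
$$A_k=\operatorname{conv}\big(U_{k-1}\cup\{\Gamma+w<5k-2\}\big),\qquad B_k=\operatorname{conv}\big(U_k\cup\{\Gamma-w>5k+2\}\big).$$
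By (1), followed by Lemma 1 with $m=2$, we have $\Gamma<5k-1$ on $A_k$ and $\Gamma>5k+1$ on $B_k$.

For a convex set $X\subseteq\{\Gamma<5k\}$, let $S_k(X)$ be the set of $P\in\mathcal D$ such that some segment from $P$ to $B_k$ meets $X$. Since $X$ and $B_k$ are disjoint, this means that $P+tB\in(1+t)X$ for some $t\ge0$ and $B\in B_k$. Averaging two such relations shows that $S_k(X)$ is convex. Lemma 1 gives $\min\{\Gamma(P),\Gamma(B)\}<5k+1$, so $\Gamma<5k+1$ on $S_k(X)$.

Define $X_k^0=A_k$ and
$$X_k^{m+1}=\operatorname{conv}\big(A_k\cup S_{k-1}(X_{k-1}^m)\big),$$
omitting the second set when $k-1\notin I$. By induction and Lemma 1, these sets increase with $m$ and lie in $\{\Gamma<5k\}$. Their union $X_k$ is convex, and
$$A_k\subseteq X_k\subseteq\{\Gamma<5k\},\qquad S_k(X_k)\subseteq X_{k+1}\quad(k,k+1\in I).$$
Symmetrically, there are convex sets $Y_k$ with $B_k\subseteq Y_k\subseteq\{\Gamma>5k\}$, such that $P\in Y_{k-1}$ whenever $k-1\in I$ and a segment from $P$ to $A_k$ meets $Y_k$.

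*Separation.* Fix $k_0\in I$, and let $v_{k_0}$ separate $X_{k_0}$ from $Y_{k_0}$ as in Lemma 3. We proceed downward from $k_0$. Suppose that $E_P[v_{k+1}]\le0$ on $X_{k+1}$. Because $S_k(X_k)\subseteq X_{k+1}$, the set $X_k$ is disjoint from
$$\operatorname{conv}\big(B_k\cup\{P\in\mathcal D:E_P[v_{k+1}]>0\}\big).$$
Let $v_k$ separate these two sets. We proceed upward from $k_0$ symmetrically, using the sets $Y_k$.

Now (2) holds, and no $P\in\mathcal D$ has $E_P[v_k]<0<E_P[v_{k+1}]$. Since $U_k\subseteq B_k\cap A_{k+1}$, any $Q\in U_k$ has $E_Q[v_k]>0>E_Q[v_{k+1}]$. If $P$ violated (3), prolonging the segment from $Q$ slightly beyond $P$ would give a point of the excluded kind. This proves (3).

*The score.* Let $v(r)$ be the piecewise linear interpolation with $v(5k)=v_k$. By (2) and (3), the function $r\mapsto E_P[v(r)]$ has a unique zero $\tilde\Gamma(P)$, and is positive before it and negative after it. The sets $\{\tilde\Gamma>r\}$ and $\{\tilde\Gamma<r\}$ are therefore open, so $\tilde\Gamma$ is continuous. The score $s(r)=\int_0^rv(t)\,dt$ is of first order for $\tilde\Gamma$.

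Let $k$ be the largest integer with $5k<\tilde\Gamma(P)$. Then $E_P[v_k]>0$, and (2) gives $\Gamma(P)+w(P)\ge5k-2\ge\tilde\Gamma(P)-7$. The opposite bound is symmetric. $\square$

### 3.2 Finitely many outcomes

**THEOREM 2.** *Let $|\Omega|=n$, and let the domain be open or compact. If a property $\Gamma$ has $\delta$-convex level sets, where $\delta>0$, then a first-order score elicits a property $\tilde\Gamma$ with*
$$\sup_{P\in\mathcal D}|\tilde\Gamma(P)-\Gamma(P)|\le(\lceil\log n\rceil+8)\,\delta.$$

PROOF. By Carathéodory's theorem, every mixture of a family is a mixture of at most $n$ of its members. So (1) holds with $w=\lceil\log n\rceil\delta$, and Theorem 1 settles the open case.

For compact $\mathcal D$, apply Theorem 1 on the relative interior, obtaining a property $\Gamma'$ and a score $s'$. Fix $P_0$ in the relative interior, and put $\varphi(P)=(1-t)P+tP_0$. By uniform continuity, $|\Gamma\circ\varphi-\Gamma|\le\delta$ for small $t>0$. Then $\tilde\Gamma=\Gamma'\circ\varphi$ satisfies the bound, and it has the first-order score $(1-t)s'(r)+tE_{P_0}[s'(r)]$. $\square$

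## 4. ARBITRARY OUTCOME SPACES

Lemma 1 loses $\delta$ each time the number of distributions doubles, and on a large outcome space that number cannot be reduced. We now show that the loss is controlled by the size of the densities, however many of them are mixed.

In Sections 4.1 and 4.2, $\Omega$ is finite and $\Gamma$ has $1$-convex level sets on $\mathcal P$. All constants are independent of $\Omega$, $\mu$ and $\Gamma$. We extend $\Gamma$ to the cone $K=(0,\infty)^\Omega$ by $\Gamma(x)=\Gamma(x/\int x\,d\mu)$, and call $\Gamma(x)$ the *level* of $x$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and scalars also denote constant vectors.

Lemma 1 gives two rules for vectors of $K$:

- **(S)** A sum of at most $2^k$ vectors with levels in $[\alpha,\beta]$ has level in $[\alpha-k,\beta+k]$.
- **(C)** Let $x=x'+x''$. If $\Gamma(x'')>\Gamma(x)+1$, then $\Gamma(x')\le\Gamma(x)+1$. If $\Gamma(x'')<\Gamma(x)-1$, then $\Gamma(x')\ge\Gamma(x)-1$.

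We use only these rules, continuity, and invariance under positive scalar multiples. We may therefore rescale the coordinates separately, add a constant to $\Gamma$, or replace $\Gamma$ by $-\Gamma$. We also use a pigeonhole fact:

- **(P)** If a path from level at most $\alpha$ to level at least $\alpha+NG$ is cut into $N$ consecutive arcs, then one arc contains two points whose levels lie in $[\alpha,\alpha+NG]$ and differ by $G$.

To see this, truncate the level to that interval. It increases by at least $G$ across some arc, and the intermediate value theorem applies.

### 4.1 Mixtures of comparable vectors

We first find points whose level stays high, or stays low, on a cube of fixed size. Continuity alone gives no control of that size.

**LEMMA 4.** *Let $Q_+,Q_-\ge1$ satisfy $\|Q_+-Q_-\|\le1/40$, $\Gamma(Q_+)=b$ and $\Gamma(Q_-)=a$, where $b\ge a+5$. There are vectors $H$ and $L$, within distance $1/2$ of $Q_+$ and $Q_-$ respectively, such that*
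$$\Gamma(H+e)\ge b-3,\qquad\Gamma(L+e)\le a+3\qquad\text{whenever }\|e\|\le1/20.$$

PROOF. By symmetry it suffices to find $H$. Every point used below is within distance $1/2$ of $Q_+$, and so belongs to $K$.

Put $u=Q_+-Q_-$ and $A=Q_++u$. Since $2Q_+=A+Q_-$, rule (C) gives $\Gamma(A)\ge b-1$. Let $A+z$ be a point of level at most $b-2$ that is nearest to $A$. Then $0<\|z\|\le2\|u\|\le1/20$, and all points within distance $\|z\|$ of $A$ have level at least $b-2$.

Put $Z=A-3u-2z$ and $F=A+4z$. Then
$$3Q_+=Z+2(A+z),\qquad 3Q_-=2Z+F.$$
By (C), the first identity gives $\Gamma(Z)\ge b-1$, and then the second gives $\Gamma(F)\le a+1$.

Let $\lambda=1/(20\|z\|)\ge1$ and $H=F-4\lambda z$, so that $\|H-Q_+\|\le17/40$. For $\|e\|\le1/20$, the point
$$A+e/\lambda=\lambda^{-1}(H+e)+(1-\lambda^{-1})F$$
has level at least $b-2$. As $\Gamma(F)\le b-4$, rule (C) gives $\Gamma(H+e)\ge b-3$. $\square$

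We use the following theorem of Kalton and Roberts [9, Theorem 4.1]. Let $F$ be a real function on an algebra of sets, with $F(\emptyset)=0$ and $|F(S\cup S')-F(S)-F(S')|\le\eta$ for all disjoint $S,S'$. Then some additive set function is uniformly within $45\eta$ of $F$. Its consequence for cubes is known [1]; we derive the form we need.

**LEMMA 5.** *Let $f$ be a real function on a cube $[-\rho,\rho]^\Omega$ such that*
$$|f(\lambda e+(1-\lambda)e')-\lambda f(e)-(1-\lambda)f(e')|\le\eta$$
*for all $e,e'$ and $\lambda\in[0,1]$. Then $|f(\sum_i\lambda_ie_i)-\sum_i\lambda_if(e_i)|\le364\eta$ for every mixture.*

PROOF. We may take the cube to be $[0,1]^\Omega$, with $f(0)=0$. For disjoint $S,S'$, the pairs $\{1_S,1_{S'}\}$ and $\{1_{S\cup S'},0\}$ have the same midpoint. So $S\mapsto f(1_S)$ is additive up to $4\eta$. After subtracting a linear function, we have $|f|\le180\eta$ at the vertices.

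Every point is a mixture of at most $|\Omega|+1$ vertices, so $f$ is bounded. Every point is also the midpoint of a vertex and another point of the cube. Hence $\sup|f|\le90\eta+\frac12\sup|f|+\eta$, which gives $\sup|f|\le182\eta$. $\square$

We apply this lemma to a function that records where a line crosses a given level.

**LEMMA 6.** *There is an absolute constant $C_0$ with the following property. If $x\in K$ and $x\le x_i\le4x$ for all $i$, then every mixture $y$ of the $x_i$ has $\Gamma(y)\le\max_i\Gamma(x_i)+C_0$.*

PROOF. Assume that $x=1$ and $\max_i\Gamma(x_i)=0$, and write $y=\sum_i\lambda_ix_i$. Put $J=300000$ and $C_0=120(12J+6)$. Suppose for a contradiction that $\Gamma(y)>C_0$.

Cut the segment from $x_1$ to $y$ into $120$ arcs of length at most $1/40$. By (P) and Lemma 4, there are $H,L\in[1/2,9/2]^\Omega$ and numbers $a\ge3$ and $b=a+12J\le\Gamma(y)-3$ such that
$$\Gamma(H+e)\ge b,\qquad\Gamma(L+e)\le a\qquad\text{for }e\in X=[-1/20,1/20]^\Omega.$$

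Write $Q(t)=(1-t)H+tL$. For $\sigma\in[a,b]$ and $e\in X$, choose $f_\sigma(e)\in[0,1]$ with $\Gamma(e+Q(f_\sigma(e)))=\sigma$. Applying (S) on either side of this point gives, for $t\in[0,1]$,
$$\begin{aligned}\Gamma(e+Q(t))<\sigma-1&\ \Longrightarrow\ t>f_\sigma(e),\\ \Gamma(e+Q(t))>\sigma+1&\ \Longrightarrow\ t<f_\sigma(e).\end{aligned}\tag{4}$$
In particular, $f_\sigma>f_{\sigma'}$ when $\sigma'>\sigma+1$.

Put $t_\sigma=f_\sigma(0)$ and $\Theta=t_a-t_b>0$. Dividing $[a,b]$ into $J$ equal intervals, we find one of them, say $[s-6,s+6]$, with
$$W:=t_{s-6}-t_{s+6}\le\Theta/J.$$

*The function $f_s$ is nearly affine.* A mixture of two points of level $\sigma$ has level in $[\sigma-1,\sigma+1]$. So for $\sigma\in[a+3,b-3]$ and $e''=\lambda e+(1-\lambda)e'$, (4) gives
$$f_{\sigma+3}(e'')<\lambda f_\sigma(e)+(1-\lambda)f_\sigma(e')<f_{\sigma-3}(e'').\tag{5}$$
Taking $e'=-e$, $\lambda=1/2$ and $\sigma=s\mp3$, we get
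$$f_{s-3}(e)+f_{s-3}(-e)<2t_{s-6},\qquad f_{s+3}(e)+f_{s+3}(-e)>2t_{s+6}.$$
Subtracting, and using $f_{s-3}(-e)>f_{s+3}(-e)$, shows that $f_{s-3}-f_{s+3}<2W$ on $X$. For $\sigma=s$, both $f_s(e'')$ and the middle term of (5) lie between its outer terms. Hence $f_s$ satisfies the hypothesis of Lemma 5 with $\eta=2W$.

*An upper estimate.* Let $p_i=x_i-Q(t_a)/5\in K$. By (C), $\Gamma(p_i)\le1$. The vectors $e_i=p_i/80$ belong to $X$, and $e_i+Q(t_{s-6})$ has level at most $s-5$. So $f_s(e_i)<t_{s-6}$ by (4). For $\bar e=\sum_i\lambda_ie_i$, Lemma 5 yields
$$f_s(\bar e)<t_{s-6}+728W.$$

*A lower estimate.* Let $q=y-Q(t_b)/5\in K$. By (C), $\Gamma(q)\ge\Gamma(y)-1\ge b$. Since $Q(t_a)-Q(t_b)=\Theta(L-H)$, we have
$$q/80+Q(t_{s+6})=\bar e+Q(t^*),\qquad t^*=t_{s+6}+\Theta/400.$$
This point has level at least $s+5$. All points between it and $\bar e+H$ thus have level at least $s+4$, and so $f_s(\bar e)>t^*$.

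The two estimates give $\Theta/400<729W\le729\,\Theta/J$. This contradicts $J>400\cdot729$. $\square$

### 4.2 Flattening a mixture

We next replace a family of vectors with large coordinates by a family with bounded coordinates and the same average. Splitting objects along the edges of an expanding graph and regrouping the pieces is an idea of Kalton and Roberts [9], who use concentrators.

We use the following theorem of Marcus, Spielman and Srivastava [12, Theorem 1.1]. For every $N$ and every $d\ge3$, there is a $d$-regular bipartite multigraph with $N$ vertices on each side whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{d-1}$.

**LEMMA 7.** *Let $M\ge1$, and let $z_1,\dots,z_N\in K$ satisfy $z_i\le M$ and $\frac1N\sum_iz_i\le1$. Put $d=\lceil4M\rceil$. There is a $d$-regular bipartite multigraph with $N$ vertices on each side, and with a vector of $K$ on each edge, such that the vectors at left vertex $i$ sum to $z_i$ and the vectors at each right vertex sum to at most $3$.*

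PROOF. Take the graph above, and let $G$ be its bipartite adjacency matrix divided by $d$. The nontrivial singular values of $G$ are at most $M^{-1/2}$. Let $S$ be a nonempty set of left vertices, with neighborhood $S'$. As in Tanner's bound [15], the Cauchy–Schwarz inequality gives
$$|S|^2\le|S'|\,\|G^{\mathsf T}1_S\|_2^2\le|S'|\big(|S|^2/N+|S|/M\big).$$
Consequently, for every outcome $\omega$,
$$2|S'|\ge\min\{N,M|S|\}\ge\sum_{i\in S}z_i(\omega).$$

By the max-flow min-cut theorem, the amounts $z_i(\omega)$ can be sent along the edges so that every right vertex receives at most $2$. Do this for each $\omega$. To make the edge vectors strictly positive, mix the result with the uniform splitting $z_i/d$, giving the latter weight $1/M$. This adds at most $1$ at each right vertex. $\square$

**LEMMA 8.** *There is an absolute constant $C_1$ with the following property. Let $R\ge2$, and let $x_1,\dots,x_N\in[1/R,R]^\Omega$ have average $1$ and levels at most $0$. Then $1$ is a mixture of vectors in $[1/(2R),3]^\Omega$ whose levels are at most $C_1\log R$.*

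PROOF. Along the path $(1-t)x_1+t$, the logarithmic derivative of each coordinate has absolute value at most
$$\frac1{\max\{t,1/R\}}+\frac1{\max\{1-t,1/R\}}.$$
The integral of this bound is $2+2\ln R$. So the path can be cut into $n_0=O(\log R)$ arcs, on each of which every coordinate varies by a factor of at most $41/40$. Put
$$\varepsilon=\frac1{1000R^3},\qquad d=\lceil2R/\varepsilon\rceil,\qquad k=\lceil\log d\rceil,\qquad s=5n_0+2k+4.$$
Both $k$ and $s$ are $O(\log R)$. If $\Gamma(1)\le s+k+5n_0$, the single vector $1$ is the required family. Assume otherwise.

*A high point and a low point.* Apply (P) with $G=5$, once for $\alpha=0$ and once for $\alpha=\Gamma(1)-5n_0$. On each resulting arc, divide every coordinate by its minimum over the arc, and apply Lemma 4. These minima lie in $[1/R,R]$. Undoing the rescaling, we obtain $H,L\in K$ with $H,L\le2R$ and
$$\Gamma(L+e)<s-k,\qquad\Gamma(H+e)>s+k\qquad\text{for }\|e\|\le\frac1{20R}.\tag{6}$$

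*Making large coordinates rare.* Let $Z_i$ range over the averages of all $N^d$ ordered $d$-tuples from the given family. The $Z_i$ lie in $[1/R,R]^\Omega$, have average $1$, and have level at most $k$. For a uniformly chosen index, each coordinate has variance at most $R/d\le\varepsilon$. Put
$$r_i=(Z_i-2)^++\varepsilon.$$
Since $(z-2)^+\le(z-1)^2$, the average of the $r_i$ is at most $2\varepsilon$. Also $r_i\le R$.

Apply Lemma 7 to the vectors $r_i/(2\varepsilon)$, with $M=R/(2\varepsilon)$. This splits each $r_i$ into $d$ pieces, so that the $d$ pieces at any right vertex sum to at most $6\varepsilon$.

*Correcting the pieces.* By (6) and continuity, we can add to each piece a nonnegative multiple of either $H$ or $L$ that makes its level exactly $s$.

Let $\ell$ be the total coefficient of $L$ at some right vertex, and suppose that $\ell\ge120R\varepsilon$. The corrected pieces at that vertex which received $L$ then sum to $\ell(L+e)$, with $\|e\|\le1/(20R)$. This sum has level at least $s-k$ by (S), contradicting (6). The same argument applies to $H$. So the coefficients at each right vertex total less than $240R\varepsilon$.

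Let $U_i$ and $V_j$ be the sums of the corrected pieces at left vertex $i$ and at right vertex $j$. Their levels lie in $[s-k,s+k]$, and the $U_i$ have the same average as the $V_j$. Moreover,
$$0<V_j\le6\varepsilon+480R^2\varepsilon\le1.$$

*Exchanging $U$ for $V$.* Let $c_i$ be the total coefficient of $H$ and $L$ at left vertex $i$. An individual $c_i$ may be large, but their average $\bar c$ is less than $240R\varepsilon$.

Consider the polytope of probability distributions on left vertices under which $c_i$ has mean $\bar c$. Its vertices are supported on at most two indices, and the uniform distribution is a mixture of these vertices. For such a vertex $\beta$, write $Z_\beta$ and $U_\beta$ for the means of $Z_i$ and $U_i$ under $\beta$. As $Z_i-r_i=\min\{Z_i,2\}-\varepsilon$, we have
$$2\ge Z_\beta-U_\beta\ge\frac1R-\varepsilon-2R\bar c\ge\frac1{2R}.$$
By (S), $\Gamma(Z_\beta)\le k+1$ and $\Gamma(U_\beta)\ge s-k-1>k+2$. Rule (C) then gives $\Gamma(Z_\beta-U_\beta)\le k+2$.

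The vectors $Z_\beta-U_\beta+V_j$ therefore lie in $[1/(2R),3]^\Omega$ and have level at most $s+k+1$. Averaging them over $\beta$ with its mixture weights, and uniformly over $j$, gives exactly $1$. $\square$

### 4.3 The dimension-free bound

We return to an arbitrary probability space $(\Omega,\mu)$.

**THEOREM 3.** *There is an absolute constant $C_2$ with the following property. Let $\Gamma$ be a property on $\mathcal P$ with $\delta$-convex level sets, and let $M\ge2$. If $\bar P$ is a mixture of any finite number of densities $P_i$ with values in $[1/M,M]$, then*
$$\min_i\Gamma(P_i)-C_2\delta\log M\le\Gamma(\bar P)\le\max_i\Gamma(P_i)+C_2\delta\log M.$$

PROOF. The case $\delta=0$ is Lemma 1, so take $\delta=1$. By symmetry it suffices to prove the upper bound.

By continuity, we may assume that the weights are rational. We may also assume that the $P_i$ are constant on the cells of a common finite partition, since conditional expectations on fine partitions approximate them in $L^1$ and preserve their bounds. We are then in the finite setting. Repeat members of the family to make the weights equal, rescale the coordinates so that $\bar P$ becomes $1$, and normalize $\max_i\Gamma(P_i)=0$.

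Lemma 8 with $R=M^2$ expresses $1$ as a mixture of vectors $y_j\in[\rho,3]^\Omega$, where $\rho=1/(2R)$, of level at most $C_1\log R$. We now double their lower bound repeatedly. Put
$$\eta_m=(2^m-1)\rho,\qquad a_m=\max_j\Gamma(y_j+\eta_m),\qquad\theta_m=\frac{2^m\rho}{1+\eta_m}.$$

Fix $j$, and let $x=y_j+\eta_m$, so that $x\ge2^m\rho$. As $l$ varies, the vectors $x+\theta_m(y_l+\eta_m)$ lie between $x$ and $4x$, and have level at most $a_m+1$. Their mixture is $x+2^m\rho=y_j+\eta_{m+1}$. Lemma 6 thus gives
$$a_{m+1}\le a_m+1+C_0.$$

For $m=\lceil\log(2R+1)\rceil$ we have $\eta_m\ge1$. The vectors $y_j+\eta_m$ then lie between $\eta_m$ and $4\eta_m$, and their mixture is a constant vector. A last application of Lemma 6 gives
$$\Gamma(1)\le C_1\log R+m(1+C_0)+C_0=O(\log M).\qquad\square$$

**THEOREM 4.** *There is an absolute constant $C$ with the following property. Let $(\Omega,\mu)$ be any probability space, and let $\Gamma:\mathcal P\to\mathbb R$ be $L^1$-continuous with $\delta$-convex level sets, where $\delta>0$. Then a first-order score elicits an $L^1$-continuous property $\tilde\Gamma$ such that*
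$$|\tilde\Gamma(P)-\Gamma(P)|\le C\delta\,(1+h(P))\qquad\text{for every }P\in\mathcal P.$$

PROOF. We verify (1) for $w=(2C_2+1)\delta(1+h)$. Theorem 1 then gives the result with $C=2C_2+8$.

Consider a mixture $\bar P$ of densities $P_i$ with positive weights, and put $r=\max_i(\Gamma(P_i)+w(P_i))$. For $j\ge1$, let group $j$ consist of the $P_i$ with $2^{j-1}\le1+h(P_i)<2^j$. Apply Theorem 3 with $\log M=2^j$. If group $j$ is nonempty, its normalized mixture has value at most
$$r-(2C_2+1)\delta2^{j-1}+C_2\delta2^j\le r-j\delta.$$

We now combine the groups one at a time, starting from the last. By downward induction and Lemma 1 with $m=2$, the normalized mixture of groups $j,j+1,\dots$ has value at most $r-(j-1)\delta$. For $j=1$ this says that $\Gamma(\bar P)\le r$. The other half of (1) is symmetric. $\square$

The experimenter needs no advance bound on the forecaster's density. One contract serves every belief in $\mathcal P$, and its guaranteed accuracy is best near the reference distribution.

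## 5. LOWER BOUNDS

Both of our bounds are matched by the log odds between the most likely outcomes of two groups. Setting two groups against each other is an idea taken from the example of Brudnyi and Kalton on a product of simplices [1].

**THEOREM 5.**

*(a) Let $0<a\le1/2$ and $b\ge2$. There is a finite probability space and a property on $\mathcal P$ with $1$-convex level sets, from which every continuous elicitable property differs by at least $\log(b/a)-1$ at some density with values in $[a,b]$.*

*(b) For every $n\ge2$, there is a property of distributions on $n$ outcomes with $1$-convex level sets, whose uniform distance from every continuous elicitable property is at least $\log n-2$. This holds on both the closed and the open simplex.*

PROOF. For disjoint nonempty sets of outcomes $A,B$ and for $\eta\ge0$, put
$$N_A(P)=\eta+\max_{\omega\in A}P(\omega),\qquad\Gamma_\eta(P)=\log\frac{N_A(P)}{N_B(P)},$$
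with $N_B$ defined in the same way. For $N=N_A$ or $N_B$,
$$\tfrac12\big(\lambda N(P)+(1-\lambda)N(Q)\big)\le N(\lambda P+(1-\lambda)Q)\le\lambda N(P)+(1-\lambda)N(Q).$$
Hence $\Gamma_\eta$ has $1$-convex level sets. It is continuous on $\mathcal P$, and on the closed simplex when $\eta>0$.

(a) Take $|A|=|B|=m\ge b/a$, and one further outcome $\omega_0$. Let $\mu$ put mass $1/2$ on $\omega_0$ and spread the rest evenly. Put $c=a+(b-a)/m\le2a$.

For $i\in A$, let the density $P_i$ equal $b$ at $i$, $a$ on the rest of $A$, $c$ on $B$, and $2-c$ at $\omega_0$. Define $Q_j$, for $j\in B$, by exchanging $A$ and $B$. All these densities have values in $[a,b]$, and the two families have the same average. Since $\Gamma_0(P_i)=-\Gamma_0(Q_j)=\log(b/c)$, Lemma 2 gives the claim.

(b) Let $\mu$ be uniform, with $|A|=\lfloor n/2\rfloor$ and $|B|=\lceil n/2\rceil$. Let $P_i$ put half its mass on $i\in A$ and spread the other half evenly over $B$. Define $Q_j$ symmetrically. The two families again have the same average.

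As $\eta\downarrow0$, we have $\Gamma_\eta(P_i)\to\log|B|$ and $\Gamma_\eta(Q_j)\to-\log|A|$. The bound of Lemma 2 therefore tends to $\frac12\log(|A||B|)\ge\log n-\frac32$, and a small $\eta$ suffices. For the open simplex, move all the distributions slightly toward their common average. $\square$

Multiplying these properties by $\delta$ gives the corresponding bounds for $\delta$-convex level sets. Taking $a=1/2$, or $b=2$, in part (a) shows that the error in Theorem 4 must depend on both the largest and the smallest value of the density.

Part (b) also rules out a uniform bound $C\delta$ whenever $\Omega$ has arbitrarily large finite partitions into events of positive measure. It suffices to apply its example to the probabilities of the cells.

## 6. CONCLUSION

We studied how much of the convex level set characterization of [11] survives when convexity holds only up to an error $\delta>0$. For continuous real-valued properties, we obtained the following results:

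1. For a property defined on all of $\mathcal P$, mixing any number of densities with values in $[1/M,M]$, where $M\ge2$, moves the value at most $O(\delta\log M)$ outside the range of the values mixed.

2. For such a property, on any outcome space, a single first-order score elicits a report within $C\delta(1+h(P))$ of the truth at every $P\in\mathcal P$. The linear growth in $h(P)$ is optimal.

3. With $n$ outcomes and a compact or relatively open convex domain, the optimal worst-case uniform error lies between $(\log n-2)\delta$ and $(\lceil\log n\rceil+8)\delta$.

Several questions remain. Our constant $C$ is very large, whereas the lower bound has leading coefficient one, and we do not know the best coefficient. The proof of Theorem 4 splits densities coordinate by coordinate, so it does not cover general convex domains. Finally, convex level sets do not imply elicitability for vectors of properties [6], so a stability theorem for vectors would need a different hypothesis.
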